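\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\VCSP}{\mathit{VCSP}}
\newcommand{\MinHom}{\mathit{MinHom}}

\title{Minimum cost homomorphisms of degree two and\\ a dichotomy theorem for planar Boolean valued constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The complexity of the minimum cost homomorphism problem ($\MinHom$) and of valued constraint satisfaction ($\VCSP$) is known for every constraint language. These classifications do not cover weighted matching or planar Max-Cut, which are tractable because their instances are restricted. We give a polynomial-time algorithm that minimizes a sum of explicitly listed valuated $\Delta$-matroids in which each variable occurs at most twice. No representation by matrices is assumed. This extends both weighted matching and the feasibility algorithm of Kazda, Kolmogorov and Rol\'inek for even $\Delta$-matroids. We use it to classify planar $\VCSP$ for all Boolean languages, which settles the case left open by Fulla and \v{Z}ivn\'y. We also classify $\MinHom$ with two occurrences per variable for all Boolean languages in which each constraint fixes the parity of its arguments.
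\end{abstract}

\section{Introduction}

A constraint satisfaction problem can be restricted by limiting the constraints that may be used, or by limiting the way they overlap. For optimization, the first kind of restriction is well understood. Takhanov \cite{takhanov} classified the minimum cost homomorphism problem. His theorem was extended to conservative valued languages in \cite{kz}, and all valued languages are now classified \cite{tz,kkr-vcsp,bulatov,zhuk}. Besides valued constraints, the last section of \cite{takhanov} proposes the study of restricted classes of instances. We combine the two directions, for planar instances and for instances of degree two.

A \emph{cost function} is a map $f:\{0,1\}^r\to\mathbb Q\cup\{\infty\}$ whose \emph{domain} $\dom f=\{x\mid f(x)<\infty\}$ is nonempty. A relation is identified with the function equal to $0$ on its tuples and to $\infty$ elsewhere. A \emph{language} is a finite set of cost functions.

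\begin{defi}
For a language $\Gamma$, the problem $\VCSP(\Gamma)$ is as follows.

\noindent{\bf Instance:} Boolean variables and constraints $(s_i,f_i,c_i)$, where $s_i$ is a tuple of variables, $f_i\in\Gamma$ and $c_i\in\mathbb Q_{\ge0}$.

\noindent{\bf Solution:} An assignment $x$ with $x(s_i)\in\dom f_i$ for all $i$, or a report that none exists.

\noindent{\bf Measure:} $\sum_i c_if_i(x(s_i))$, to be minimized.

In $\MinHom(\Gamma)$ the instance also contains rational weights $w_{va}$, and $\sum_v w_{v,x(v)}$ is added to the measure. When $\Gamma$ consists of relations, this is the Boolean case of the problem of \cite{takhanov}.
\end{defi}

\begin{defi}
$\MinHom_2(\Gamma)$ is the restriction of $\MinHom(\Gamma)$ to instances in which each variable occupies at most two positions in the tuples $s_i$. $\VCSP_p(\Gamma)$ is the restriction of $\VCSP(\Gamma)$ to instances given with a plane embedding of the incidence multigraph in which the edges at each constraint appear clockwise in the order of its arguments.
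\end{defi}

\begin{rem}\label{R:faces}
Draw around each constraint a closed curve through its variables, and add edges to make the drawing connected. This gives a connected plane multigraph on the variables in which each constraint occupies its own face. Planar instances are presented in this equivalent form in \cite{dk,fz}.
\end{rem}

Both restrictions create new tractable cases. For the relations ``exactly one argument is $1$'', degree two gives minimum weight perfect matching \cite{edmonds}. For the function that charges $1$ when its two arguments are equal, planarity gives planar Max-Cut \cite{hadlock}.

The planar Boolean decision problem has been classified. Dvo\v{r}\'ak and Kupec \cite{dk} proved the hardness part, and Kazda, Kolmogorov and Rol\'inek \cite{kkr} supplied an algorithm for even $\Delta$-matroids. The counting problem was classified by Cai and Fu \cite{caifu}. For optimization, Fulla and \v{Z}ivn\'y \cite{fz} showed that planarity can help only if the language is invariant under complementing all variables, and left that case open. We complete the classification. Most of the work goes into an algorithm for $\MinHom_2$ whose constraints are arbitrary valuated $\Delta$-matroids.

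Section 2 recalls the facts we need about these functions, and Section 3 states the results. Section 4 deals with hardness. The algorithm is built from near-solutions (Section 5), blossoms (Section 6), a shrinking operation (Section 7) and an optimality test (Section 8). Section 9 turns the test into a minimization procedure. Section 10 discusses earlier work and remaining questions.

\section{Algebraic structure of the constraints}

We assume $P\ne NP$ and use Turing reductions. Boolean vectors are identified with sets, and $\oplus$ denotes symmetric difference. A \emph{parity class} is the set of all vectors of even weight, or the set of all vectors of odd weight.

\begin{defi}[\cite{dw}]
A cost function $f$ is a \emph{valuated $\Delta$-matroid} if for all $x,y\in\dom f$ and $a\in x\oplus y$ there is $b\in (x\oplus y)\setminus\{a\}$ with
\begin{equation}\tag{EX}
f(x\oplus\{a,b\})+f(y\oplus\{a,b\})\le f(x)+f(y).
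\end{equation}
A relation $R$ is an \emph{even $\Delta$-matroid} if for all $x,y\in R$ and $a\in x\oplus y$ there is $b\in(x\oplus y)\setminus\{a\}$ with $x\oplus\{a,b\}\in R$.
\end{defi}

The domain of a valuated $\Delta$-matroid lies in a parity class. A relation satisfies (EX) if and only if it is an even $\Delta$-matroid \cite{wenzel}. Examples are parity classes and the family of bases of any matroid.

To \emph{join} two coordinates $p,q$ of a function is to minimize over them subject to $x_p=x_q$.

\begin{thm}\label{T:closure}
The following operations preserve (EX), provided that the result has a nonempty domain: adding an affine function, multiplying the finite values by a nonnegative number, complementing a coordinate, fixing a coordinate, adding functions of disjoint sets of coordinates, and joining two coordinates.
\end{thm}

\begin{proof}
Only joining needs an argument. Valuated $\Delta$-matroids are exactly the M-convex functions on constant-parity jump systems whose domain lies in $\{0,1\}^r$. Kobayashi, Murota and Tanaka \cite{kmt} proved that M-convex functions on such systems are closed under \emph{aggregation}. This operation replaces a set of coordinates by their sum, and takes the minimum over all ways of obtaining that sum. To join $p$ and $q$, complement $q$, aggregate $p$ and $q$, and fix the sum to $1$.
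\end{proof}

The next result is the polyhedral characterization of valuated $\Delta$-matroids \cite{rincon}; see also \cite{murota97}. It says that every edge of the regular subdivision induced by $f$ changes two coordinates.

\begin{thm}\label{T:edges}
Let $\dom f$ lie in a parity class. Then $f$ violates (EX) if and only if, for some rational linear function $\ell$, the function $f+\ell$ has exactly two minimizers and they differ in at least four coordinates.
\end{thm}

\section{Structure of the tractable cases}

The following theorem is the core of the paper.

\begin{thm}\label{T:alg}
There is a deterministic polynomial-time algorithm for all instances of $\MinHom_2$ whose constraint functions are valuated $\Delta$-matroids. The functions may be part of the input, each given by the list of the tuples in its domain and their costs.
\end{thm}

A cost function $f$ is \emph{self-complementary} if complementing all arguments never changes its value. In that case define $df$ by
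\[
df(x_1\oplus x_2,\;x_2\oplus x_3,\;\dots,\;x_r\oplus x_1)=f(x_1,\dots,x_r),
\]
and put $df=\infty$ on tuples of odd weight.

\begin{thm}\label{T:planar}
Let $\Gamma$ be a Boolean language. Then $\VCSP_p(\Gamma)$ is solvable in polynomial time if
\begin{itemize}
\item $\VCSP(\Gamma)$ is solvable in polynomial time, or
\item every $f\in\Gamma$ is self-complementary and $df$ is a valuated $\Delta$-matroid.
\end{itemize}
In all other cases $\VCSP_p(\Gamma)$ is NP-hard.
\end{thm}

The languages of the first kind are listed explicitly in \cite{ccjk}.

\begin{thm}\label{T:two}
Suppose that the domain of each $f\in\Gamma$ lies in a parity class. If every $f\in\Gamma$ is a valuated $\Delta$-matroid, then $\MinHom_2(\Gamma)$ is solvable in polynomial time. Otherwise it is polynomial-time equivalent to $\MinHom(\Gamma)$, which is classified in \cite{takhanov,ccjk}.
\end{thm}

\section{NP-hard cases}

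We use two known results.

\begin{thm}\label{T:known}
Suppose that $\VCSP(\Gamma)$ is NP-hard. Then $\VCSP_p(\Gamma)$ is NP-hard in each of the following cases.
\begin{enumerate}
\item Some $f\in\Gamma$ is not self-complementary \cite{fz}.
\item $\Gamma$ consists of self-complementary relations, and $dR$ is not an even $\Delta$-matroid for some $R\in\Gamma$ \cite{dk}.
\end{enumerate}
\end{thm}

Call a function \emph{available} if adding it to $\Gamma$ gives a planar problem that reduces to $\VCSP_p(\Gamma)$. Two standard constructions produce available functions, and they can be iterated. The first takes a planar instance with terminals on its outer face and minimizes over the other variables. The second replaces a function by the relation formed by its minimizers; it is simulated by a weight large enough to outweigh all other constraints.

\begin{proof}[Proof of the NP-hard case of Theorem \ref{T:planar}]
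By \cite{ccjk} and Theorem \ref{T:known}(1), we may assume that $\VCSP(\Gamma)$ is NP-hard, that all functions in $\Gamma$ are self-complementary, and that $df$ violates (EX) for some $f\in\Gamma$. If every function is constant on its domain, Theorem \ref{T:known}(2) applies. So assume that some function takes two different finite values.

\emph{Disequality is available.} Some $g\in\Gamma$ is not minimized by a constant tuple, since otherwise the zero assignment is always optimal. Among the minimizers of $g$, choose a tuple $u$ with the fewest changes between cyclically consecutive coordinates. In the relation formed by the minimizers, identify the consecutive arguments on which $u$ agrees. By the choice of $u$, only $u$ and its complement survive. Keeping two consecutive terminals gives the relation $\ne$, and two copies of it give $=$. We can place either relation between consecutive arguments of a constraint without losing planarity. Thus, for any available self-complementary $g$, we can fix coordinates of $dg$.

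\emph{Linear terms are available.} Take $g\in\Gamma$ and $u,u'\in\dom dg$ with different values, with $|u\oplus u'|$ as small as possible. Fix the coordinates of $dg$ on which they agree. Only $u$ and $u'$ survive, because a third tuple would differ in value from one of them and be closer to it. Keep the two terminals that correspond to one coordinate of $u\oplus u'$. We get a finite-valued function $\alpha+\beta(x\oplus y)$ with $\beta\ne0$. Composition with $\ne$ changes the sign of $\beta$, and weights change its size. Hence any rational linear function can be added to $df$, up to a constant.

\emph{Crossings are available.} By Theorem \ref{T:edges}, we obtain a relation $R$ such that $dR$ consists of two tuples at distance at least four. So $R$ consists of two tuples $u,u'$ and their complements, and $u\oplus u'$ changes value at least four times around the cycle of coordinates. Keep four terminals, in cyclic order, on which $u\oplus u'$ reads $0,1,0,1$. The result is $\{x\mid x_1\oplus x_3=c,\ x_2\oplus x_4=c'\}$ for some constants $c,c'$. Using $\ne$ we make $c=c'=0$.

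Now draw an arbitrary instance of $\VCSP(\Gamma)$ in the plane and replace each crossing by this relation. This reduces $\VCSP(\Gamma)$ to $\VCSP_p(\Gamma)$.
\end{proof}

\begin{proof}[Proof of the second case of Theorem \ref{T:two}]
Let $f\in\Gamma$ violate (EX). By Theorem \ref{T:edges}, a heavy copy of $f$ together with unary weights simulates a relation $\{u,u'\}$ with $|u\oplus u'|\ge4$. Choose distinct $p,q,r\in u\oplus u'$ with $u_p=u_q$. Take two copies of the relation that share the variable in position $r$. The four variables in positions $p$ and $q$ are then equal, both values are possible, and each of the four can be used once more. Chains of these gadgets replace variables with many occurrences.
\end{proof}

\section{Networks and near-solutions}

An instance of degree two can be viewed as a graph whose vertices are the constraints. We let the two ends of an edge take different values.

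\begin{defi}
A \emph{network} is a multigraph $(V,E)$ in which each edge consists of two \emph{half-edges}, called \emph{mates}, and each vertex $v$ carries a valuated $\Delta$-matroid $f_v$ on its half-edges. For a Boolean vector $x$ indexed by all half-edges, put $F(x)=\sum_v f_v(x)$. We call $x$ a \emph{labelling} if $F(x)<\infty$.

A \emph{defect} of a labelling is an edge whose halves have different values. A \emph{solution} has no defects, and a \emph{near-solution} has exactly one. The \emph{type} of a near-solution is the half of its defect that has value $1$. The least cost of a near-solution of type $h$ is denoted by $\opt(h)$. A near-solution of type $h$ and of this cost is \emph{optimal}.
\end{defi}

The function $F$ satisfies (EX), and by parity the two half-edges in (EX) belong to the same vertex. Joining edges gives a stronger exchange property.

\begin{lem}\label{L:exchange}
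Let $x,y$ be labellings and let $Z\subseteq x\oplus y$. Suppose that $(x\oplus y)\setminus Z$ is the union of a set $J$ of edges, none of which is a defect of $x$. For every $a\in Z$ there are $b\in Z\setminus\{a\}$ and labellings $x',y'$ such that
\begin{itemize}
\item $x'$ and $y'$ agree with $x$ and $y$ outside $x\oplus y$ and have no defects in $J$;
\item $(x'\oplus x)\cap Z=(y'\oplus y)\cap Z=\{a,b\}$;
\item $F(x')+F(y')\le F(x)+F(y)$.
\end{itemize}
\end{lem}

\begin{proof}
Fix the coordinates of $F$ outside $x\oplus y$ and join the halves of each edge in $J$. By Theorem \ref{T:closure}, the resulting function on $\{0,1\}^Z$ satisfies (EX). Apply (EX) to the restrictions of $x$ and $y$.
\end{proof}

We refer to this as an \emph{exchange at $a$} and call $b$ the \emph{partner} of $a$.

\begin{defi}
A network is \emph{full} if it is connected and each $f_v$ is given as the minimum of a list of affine functions, restricted to a parity class. A full network is \emph{odd} if an odd number of these classes are odd.
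\end{defi}

Every labelling of an odd network has an odd number of defects. In a full network we may flip any two half-edges at a vertex, and this toggles the defects on their edges. Hence every edge of an odd network is the defect of some near-solution. Two labellings with the same set of defects differ on a subgraph with even degrees, and every such subgraph can be flipped. In particular, both halves of an edge occur as types if and only if the edge is not a bridge. If the network is a tree, each edge is the defect of exactly one near-solution, which is found by solving linear equations modulo $2$.

\section{Existence of blossoms}

In Sections 6--8 all networks are odd. A \emph{pair} consists of two near-solutions whose types are mates. Its cost is the sum of their costs. A pair is \emph{minimal} if it has the least cost among all pairs, taken over all edges. Both members of a minimal pair are optimal.

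\begin{defi}
A \emph{circuit} consists of distinct half-edges $a_1,b_1,\dots,a_L,b_L$ and a near-solution $x_0$. The indices of half-edges are taken modulo $L$. We require that $a_i$ and $b_i$ belong to the same vertex, that $e_i=\{b_i,a_{i+1}\}$ is an edge, and that the defect of $x_0$ is $e_0$.

Let $K$ be the set of these half-edges, and define $x_i$ for all integers $i$ by $x_i=x_{i-1}\oplus\{a_i,b_i\}$. Then $x_i$ has defect $e_i$, and $x_{i+L}=x_i\oplus K$. The circuit is a \emph{blossom} if
\begin{enumerate}
\item[(B1)] every pair $(x_i,x_{i+L})$ is minimal;
\item[(B2)] whenever $h\in e_i$, $z\in K\setminus\{h\}$ and $x_i\oplus\{h,z\}$ is an optimal near-solution, the set $\{h,z\}$ is one of the sets $\{a_l,b_l\}$.
\end{enumerate}
\end{defi}

Each half-edge in $K$ is the type of exactly one of $x_0,\dots,x_{2L-1}$. Reversing the direction of a blossom gives a blossom in which the roles of the $a$'s and the $b$'s are interchanged.

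\begin{lem}\label{L:find}
There is a polynomial-time procedure that turns any pair into a circuit, and turns a minimal pair into a blossom.
\end{lem}

\begin{proof}
Write the pair as $(x_0,x_0\oplus D)$. The set $D$ is a union of edges and contains the defect $e_0$. Choose $a_1\in e_0$. For $i=1,2,\dots$, apply (EX) to $x_{i-1}$ and $x_{i-1}\oplus D$ at $a_i$, and let $b_i\in D$ be the half-edge obtained. Put $x_i=x_{i-1}\oplus\{a_i,b_i\}$, let $e_i$ be the edge of $b_i$, and let $a_{i+1}$ be the mate of $b_i$. Then $(x_i,x_i\oplus D)$ is a pair that costs no more than the previous one.

Stop at the first $k$ with $e_k=e_j$ for some $j<k$. Let $w$ be the member of $\{x_j,x_j\oplus D\}$ that has the same type as $x_k$. If $x_k\ne w$, restart with the pair $(x_k,w\oplus D)$, whose difference is a proper subset of $D$. Suppose $x_k=w$. The half-edges $a_{j+1},b_{j+1},\dots,a_k$ are distinct and $b_k\ne a_k$, so $x_k\ne x_j$. Hence $x_k=x_j\oplus D$. This forces $D=e_j\cup\dots\cup e_{k-1}$, so $j=0$, and it forces $b_k$ to be the mate of $a_1$. We have a circuit with $K=D$.

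Next examine the labellings $u=x_i\oplus\{h,z\}$ with $h\in e_i$ and $z\in K\setminus\{h\}$ for which $\{h,z\}$ is not one of the sets $\{a_l,b_l\}$. Each such $u$ has the type of some $x_l$ and is different from $x_l$. If $F(u)\le F(x_l)$, restart with the pair $(u,x_{l+L})$, whose difference is again a proper subset of $D$. If there is no such $u$, output the circuit.

The set $D$ shrinks at every restart, so the time is polynomial. If the first pair is minimal, then all pairs that occur are minimal. This gives (B1), and the last test gives (B2).
\end{proof}

To find a minimal pair it is enough to know one type on each edge. A \emph{neighbour} of a near-solution $x$ is a labelling $x\oplus\{a,b\}$, where $a$ lies in the defect of $x$ and $b\neq a$ belongs to the same vertex as $a$.

\begin{lem}\label{L:select}
Suppose that the network is not a tree. Let $\mathcal S$ be a set of near-solutions, each of which is the unique optimal one of its type. Suppose that every edge other than a bridge is the defect of a member of $\mathcal S$. Then the members of $\mathcal S$ and their neighbours include both members of a minimal pair.
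\end{lem}

\begin{proof}
Pairs exist, so by Lemma \ref{L:find} there is a blossom. By uniqueness, for every $i$ one of $x_i$ and $x_{i+L}$ lies in $\mathcal S$. If all $x_i$ lie in $\mathcal S$, we are done. Otherwise there is $i$ with $x_i\in\mathcal S$ and $x_{i+1}\notin\mathcal S$. Then $x_{i+1}$ is a neighbour of a member of $\mathcal S$, and $x_{i+1+L}\in\mathcal S$.
\end{proof}

\section{Shrinking a blossom}

Fix a circuit in a network with at most $m$ half-edges, and suppose that all finite values of $F$ are multiples of $\gamma>0$. Put $\varepsilon=\gamma/(4m)$. For a labelling $u$, let $\out(u)=(u\oplus x_0)\setminus K$. Define
\[
F_1(u)=F(u)+\sum_{i=1}^L\pi_i\bigl(u(b_i)-u(a_{i+1})\bigr),\qquad G(u)=F_1(u)+\varepsilon|\out(u)|,
\]
where $\pi_i=\pm\frac12(F(x_i)-F(x_{i+L}))$ is chosen so that $F_1(x_i)=F_1(x_{i+L})$.

The added terms are affine and can be distributed among the vertices. So $G$ is the cost function of a network, and Lemma \ref{L:exchange} applies to it. The values of $F_1$ are multiples of $\gamma/2$, and $0\le G-F_1\le\gamma/4$. On labellings with no defect in the circuit, $F_1=F$.

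Call a labelling \emph{inner} if all its defects are edges of the circuit. For a half-edge $h\notin K$, call it an \emph{$h$-labelling} if it gives $h$ the value $1$ and its only defect outside the circuit is the edge of $h$. In both cases any number of circuit edges may be defects. The next lemma shows that for a blossom this freedom is of no use.

\begin{lem}\label{L:key}
Suppose that the circuit is a blossom, and let $2\lambda$ be the cost of a minimal pair.
\begin{enumerate}
\item[(a)] Every inner labelling $u$ satisfies $F_1(u)\ge\lambda$.
\item[(b)] Let $u$ minimize $G$ among $h$-labellings. Then some near-solution $u^*$ of type $h$ satisfies $G(u^*)=G(u)$ and $\out(u^*)=\out(u)$.
\end{enumerate}
\end{lem}

\begin{proof}
In this proof, costs and exchanges refer to $G$. By (B1), $G(x_i)=\lambda$ for all $i$, and every inner near-solution $u$ has $G(u)\ge\lambda+\varepsilon|\out(u)|$. Together with (B2), this gives:
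\begin{itemize}
\item[$(*)$] If $u$ is inner and $(u\oplus x_i)\cap K=\{a_{i+1},c\}$ with $c\notin\{a_{i+1},b_{i+1}\}$, then $G(u)>\lambda$.
\end{itemize}
Indeed, such a labelling has one defect. If it cost at most $\lambda$, it would equal $x_i\oplus\{a_{i+1},c\}$ and be optimal, contrary to (B2).

\medskip
(a) Suppose not. Then some inner labelling has $G(u)<\lambda$. Choose one for which $Z=(u\oplus x_0)\cap K$ is smallest. The set $Z$ is nonempty, as otherwise $u$ is a near-solution. An exchange between $x_0$ and $u$ at an element of $Z$ gives inner labellings $x'$ and $u'$. By the choice of $u$ we have $G(u')\ge\lambda$, and hence $G(x')<\lambda$.

Call $(i,u)$ an \emph{ear with ends $z,z'$} if $u$ is inner and $(u\oplus x_i)\cap K=\{z,z'\}$ has two elements. The cost of the ear is $G(u)$. We have shown that the least cost $\mu$ of an ear is less than $\lambda$. An ear $(i,u)$ with an end in $e_i$ is a near-solution, so its cost is not $\mu$.

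Take an ear $(i,u)$ of cost $\mu$ with ends $z,z'$. Reversing the blossom if necessary, assume $z=a_{j+1}$ with $i<j<i+L$. We show that there is an ear $(i+1,u')$ of cost $\mu$ that also has the end $z$. Repeating this step leads to an ear $(j,u'')$ of cost $\mu$ with the end $z\in e_j$, which is impossible.

Put $a=a_{i+1}$ and $b=b_{i+1}$. If $z'=b$, then $(i+1,u)$ is an ear with ends $z,a$. Otherwise $a,b,z,z'$ are distinct. Exchange $x_{i+1}$ and $u$ at $a$, with $Z=\{a,b,z,z'\}$. We get inner labellings $x',u'$ with $G(x')+G(u')\le\lambda+\mu$.

If the partner is $z$ or $z'$, then $(i+1,x')$ is an ear. So $G(x')\ge\mu$ and $G(u')\le\lambda$. But $(u'\oplus x_i)\cap K$ is $\{a,z'\}$ or $\{a,z\}$, which contradicts $(*)$. So the partner is $b$. Then $x'$ agrees with $x_i$ on $K$ and costs at least $\lambda$. Hence $(i+1,u')$ is an ear of cost $\mu$ with ends $z,z'$.

\medskip
(b) Put $\mu=G(u)$ and $U=\out(u)$. Exactly one half $t$ of the edge of $h$ lies in $U$. By (a), every inner labelling costs at least $\lambda$.

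Consider any exchange between some $x_i$ and an $h$-labelling $w$ with $G(w)=\mu$ and $\out(w)=U$, taking $Z=\{t\}\cup((x_i\oplus w)\cap K)$. It produces one inner labelling and one $h$-labelling $w'$. Their costs must be exactly $\lambda$ and $\mu$. Moreover $\out(w')\subseteq U$, and the value of $G$ modulo $\gamma/2$ determines $|\out(w')|$. So $\out(w')=U$.

First exchange $x_0$ and $u$ at $t$. The partner is some $z\in K$, so $x_0\oplus U\oplus\{z\}$ is an $h$-labelling of cost $\mu$. Reversing the blossom if necessary, assume $z=a_{j+1}$ with $0\le j<L$. Put $u_i=x_i\oplus U\oplus\{z\}$. The vector $u_j$ has no defect in the circuit.

Suppose that $i<j$ and $G(u_i)=\mu$. Exchange $x_{i+1}$ and $u_i$ at $a=a_{i+1}$; here $Z=\{a,b_{i+1},z,t\}$. There are three cases.
\begin{itemize}
\item The partner is $b_{i+1}$. Then $G(u_{i+1})=\mu$, and we continue with $i+1$.
\item The partner is $z$. Then $x_i\oplus U\oplus\{a\}$ has cost $\mu$ and no defect in the circuit. We take it as $u^*$.
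\item The partner is $t$. Then the inner labelling produced has cost $\lambda$ and differs from $x_i$ within $K$ exactly on $\{a,z\}$. This contradicts $(*)$.
\end{itemize}
If the second case never occurs, we take $u^*=u_j$.
\end{proof}

\begin{defi}
The network $N'$ obtained by \emph{shrinking} a circuit of $N$ is defined as follows. Start with the vertex functions $g_v$ whose sum is $G$. For each vertex $v$ on the circuit, let $K_v$ be the set of its half-edges in $K$. Replace $K_v$ by one half-edge, whose value we denote by $y_v$, and put
\[
f'_v(o,y_v)=\min\bigl\{g_v(o,k)\ \big|\ k\in\{0,1\}^{K_v},\ |k\oplus (x_0\cap K_v)|\equiv y_v \pmod 2\bigr\}.
\]
Here $o$ stands for the other half-edges of $v$. Connect each new half-edge to a new vertex, whose function is $0$ on tuples of odd weight and $\infty$ elsewhere.
\end{defi}

The function $f'_v$ is obtained by joining $g_v$ with a parity constraint, so it satisfies (EX). Each affine function in the list for $g_v$ gives one affine function of $(o,y_v)$, computable in linear time. So $N'$ is full, and the lists do not get longer. Shrinking replaces $L$ edges by at most $L$ edges and adds a vertex. Therefore it decreases $|E|-|V|$ and does not increase $|E|$.

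For a labelling $u$ of $N$, put $y_v=|(u\oplus x_0)\cap K_v|\bmod2$. The sum of the $y_v$ is odd exactly when $u$ has an even number of defects in the circuit. This holds for every $h$-labelling, which therefore has an \emph{image} in $N'$ that is a near-solution of type $h$. Every near-solution of $N'$ of type $h$ is such an image, and its cost is the least value of $G$ on its preimages. By parity at $v$, the bit $y_v$ is determined by $o$. So the image of $u$ depends only on $\out(u)$.

The \emph{source} at a new edge agrees with $x_0$ outside $K$, has all $y_v=0$, and has value $1$ at the new vertex on this edge only. It is a near-solution of $N'$. In particular, $N'$ is odd.

\begin{lem}\label{L:shrink}
Let $h\notin K$ be a type of $N$, and let $\opt'$ refer to $N'$. Then $\opt'(h)\le\opt(h)+\gamma/4$. If the circuit is a blossom, the following also hold.
\begin{enumerate}
\item $\opt'(h)\ge\opt(h)$.
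\item If $N$ has a unique optimal near-solution of type $h$, then its image is the unique optimal near-solution of type $h$ in $N'$.
\item Each source is the unique optimal near-solution of its type in $N'$.
\end{enumerate}
\end{lem}

\begin{proof}
The first inequality follows by taking the image of an optimal near-solution. Now let the circuit be a blossom. An optimal near-solution of type $h$ in $N'$ is the image of an $h$-labelling that minimizes $G$. By Lemma \ref{L:key}(b), it is the image of a near-solution $u^*$ with $G(u^*)=\opt'(h)$. Hence
\[
\opt(h)\le F(u^*)\le G(u^*)=\opt'(h)\le\opt(h)+\gamma/4 .
\]
This proves (1). It also shows that $u^*$ is optimal in $N$, which proves (2).

A near-solution of $N'$ whose defect is a new edge has cost $G(u)$ for some inner labelling $u$ that agrees with it outside $K$. By Lemma \ref{L:key}(a), this cost is at least $\lambda+\varepsilon|\out(u)|$. The source costs at most $G(x_0)=\lambda$, and it is the only near-solution with that defect for which $\out(u)=\emptyset$. This proves (3).
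\end{proof}

\section{Testing optimality}

\begin{thm}\label{T:test}
There is a polynomial-time algorithm with the following behaviour. Its input is an odd network with integer costs, together with a near-solution $x^h$ for every type $h$ that occurs. It accepts if every $x^h$ is the unique optimal near-solution of its type. It rejects if some $x^h$ is not optimal.
\end{thm}

\begin{proof}
We first attach to each edge a pendant edge that will survive all shrinking. Subdivide each edge $\{p,q\}$ by a new vertex with half-edges $p^*,q^*,r$, where $p^*$ is the mate of $p$ and $q^*$ is the mate of $q$. The half-edge $r$ belongs to an edge, called a \emph{probe}, whose other end is a vertex of degree one that allows only the value $0$, at cost $0$. The function of $(p^*,q^*,r)$ is finite on tuples of even weight, with values
\[
000\mapsto0,\qquad 110\mapsto0,\qquad 101\mapsto-F(x^p),\qquad 011\mapsto-F(x^q).
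\]
If a type does not occur, the corresponding value is set to $0$. The four tuples are affinely independent, so this function is affine on its domain.

A near-solution whose defect is the probe of $\{p,q\}$ corresponds to an original near-solution $x$ of some type $h\in\{p,q\}$. Its cost is $F(x)-F(x^h)$. So if all $x^h$ are optimal, then every probe has optimum $0$. Otherwise some probe has optimum at most $-1$.

The near-solutions with defect $\{p,p^*\}$ correspond bijectively, with the same costs, to the original ones with defect $\{p,q\}$. The same holds for $\{q,q^*\}$. Let $\mathcal S$ consist of those that correspond to the $x^h$. Repeat the following steps until the network is a tree.
\begin{enumerate}
\item Among the members of $\mathcal S$ and their neighbours, find a pair of least cost. If there is no pair, reject.
\item Turn the pair into a circuit by Lemma \ref{L:find}, and shrink the circuit.
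\item Discard the members of $\mathcal S$ whose defect lies in the circuit, replace the others by their images, and add the sources.
\end{enumerate}
In the final tree, each probe is the defect of exactly one near-solution. Accept if and only if all these near-solutions have nonnegative cost.

Let $m$ be the number of half-edges after the probes are attached. There are at most $m$ rounds. In round $j=0,1,\dots$ we take $\gamma=(4m)^{-j}$. Each round multiplies the common denominator of the coefficients by $4m$, and a bound on the sum of their absolute values by $O(m)$. So all numbers have polynomial length.

Probes are pendant edges, so they never lie in a circuit. By Lemma \ref{L:shrink}, on any input the optimum of a probe increases in total by at most $\sum_j(4m)^{-j}/4<1$. Hence the algorithm rejects if some $x^h$ is not optimal.

Suppose that each $x^h$ is the unique optimum of its type. We claim that in every round each member of $\mathcal S$ is the unique optimum of its type, and each edge other than a probe is the defect of a member. This is true at the start. If it holds before a round, then the pair found is minimal by Lemma \ref{L:select}, and the circuit is a blossom by Lemma \ref{L:find}. Lemma \ref{L:shrink}(2),(3) then gives the claim after the round. By Lemma \ref{L:shrink}(1), the optimum of a probe never decreases, and the algorithm accepts.
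\end{proof}

\section{Final step in the polynomial case}

We move from easy costs to the given ones and use the test to locate the points at which an optimum changes. The costs are perturbed so that the new optimum can be read from the location of the change.

\begin{thm}\label{T:all}
In an odd network, optimal near-solutions of all types can be found in polynomial time.
\end{thm}

\begin{proof}
Scale the costs to integers and number the half-edges $0,\dots,m-1$. Replace $F(x)$ by $2^mF(x)+\sum_h2^hx(h)$. An optimum for the new costs is an optimum for the old ones. A labelling is now determined by its cost modulo $2^m$.

Fix a spanning tree, and mark one half of each edge outside it. Let $M$ be a multiple of $2^m$, of polynomial length, that exceeds twice the absolute value of every finite cost. Add a penalty $Mx(p)$ for each marked half-edge $p$.

For the penalized costs the optima are easy to find. By flipping fundamental cycles, we see that every type has a near-solution in which at most one non-tree edge other than the defect is labelled $1$. So the optimal one has this property too. A near-solution is determined by its type and its values on the non-tree edges, and we can try all candidates.

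We now remove the penalties one at a time, keeping an optimal near-solution $x^h$ of each type. Let $p$ be the next marked half-edge, and let $H$ be the current cost function without its penalty. Put
\[
H_\theta(x)=H(x)+\theta x(p),\qquad 0\le\theta\le M .
\]
Two distinct labellings can have the same value of $H_\theta$ only if $\theta$ is an integer not divisible by $2^m$. So the optima at $M$ are optimal at $M-\frac12$, and the optima at $\frac12$ are optimal at $0$. For $\theta\in\mathbb Z+\frac12$ all optima are unique. For such $\theta$, Theorem \ref{T:test} applied to $2H_\theta$ decides whether all the $x^h$ are optimal.

The values of $\theta$ for which all the current $x^h$ are optimal form an interval, and we know a half-integer in it. If it contains $\frac12$, we have finished with $p$. Otherwise, binary search finds an integer $k\ge1$ such that it contains $k+\frac12$ but not $k-\frac12$.

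Suppose that the optimum $y$ of type $h$ at $k-\frac12$ differs from $x^h$. Comparing the costs at $k\pm\frac12$ gives $x^h(p)=0$, $y(p)=1$ and
\[
H(y)=H(x^h)-k .
\]
Thus $y$ is the binary expansion of $(H(x^h)-k)\bmod2^m$. For each $h$ we compute this vector, and substitute it for $x^h$ if it is a near-solution of type $h$ with a smaller value of $H_{k-1/2}$. Afterwards all the $x^h$ are optimal at $k-\frac12$.

Each such update changes $x^h(p)$ from $0$ to $1$ for at least one $h$, and never changes it back. So at most $m$ updates remove the penalty on $p$. In total the test is called $O(m^2\log M)$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:alg}]
Variables that occur in no constraint are treated separately. Absorb the weights $c_i$ and $w_{va}$ into the constraint functions. Add a parity constraint on all variables that occur exactly once, and solve the problem for each of its two possible parities. Every variable now occurs twice, so we have a network. Its solutions are the feasible assignments.

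Let $S$ be the sum over all vertices of the largest absolute finite value of $f_v$, and put $\Lambda=2S+1$. Replace each listed function $f$ by
\[
f^\Lambda(z)=\min_{z'\in\dom f}\bigl(f(z')+\Lambda|z\oplus z'|\bigr),
\]
restricted to the parity class of $\dom f$. This is a minimum of $|\dom f|$ affine functions. It satisfies (EX) by Theorem \ref{T:closure}: join $f(z')$ with even parity constraints on the triples $(z_i',z_i,s_i)$ and on the tuple $(s_i)_i$, and charge $\Lambda s_i$ for each $i$.

If the instance is feasible, the new optimum is at most $S$. Any use of a term with $z\ne z'$ gives a total cost greater than $S$. So it suffices to solve the new network, whose connected components are full.

An odd component has no solution. In any other component with an edge $e$, complement one half of $e$ in its vertex function. This gives an odd network whose near-solutions with defect $e$ correspond, with the same costs, to the solutions of the component. Apply Theorem \ref{T:all}.
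\end{proof}

The first case of Theorem \ref{T:two} follows at once.

\begin{proof}[Proof of the polynomial case of Theorem \ref{T:planar}]
Only the second condition needs a proof. We pass to the dual graph, as in \cite{hadlock,dk}. Take the plane multigraph of Remark \ref{R:faces}. For each of its edges, introduce a variable that stands for the sum modulo $2$ of the values at the two ends. A face that carries $f$ receives the constraint $df$, with the same weight. Every other face receives an even parity constraint, written as a chain of ternary ones if the face is long.

In a connected plane multigraph, a labelling of the edges comes from a labelling of the vertices if and only if it has even sum around every face. So the two instances are equivalent. Each new variable occurs twice, and Theorem \ref{T:alg} applies.
\end{proof}

\section{Related work and open problems}

Feder \cite{feder} discovered the role of $\Delta$-matroids in constraint problems of degree two. The closest predecessor of Theorem \ref{T:alg} is the algorithm of \cite{kkr}, which handles explicitly listed even $\Delta$-matroids without costs. With costs, polynomial algorithms were known for matching \cite{edmonds}, valuated matroid intersection \cite{murota96} and linear matroid parity \cite{ik}. The last of these needs a representation over a single field, whereas our constraints need not be representable at all. Explicit lists cannot be replaced by oracles, because matroid parity requires exponentially many oracle calls \cite{jk}.

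Several ideas in the proof have earlier sources. Blossoms and shrinking are due to Edmonds \cite{edmonds}. A version for $\Delta$-matroids, in which the vertices of a blossom are attached to one new constraint, appears in \cite{kkr}. The plan of keeping an optimal object for every single defect, and certifying all of them from the lowest level upwards, follows Seb\H{o}'s work on $T$-joins \cite{sebo86,sebo90}. Perturbation by powers of two is standard. To our knowledge, the weighted shrinking lemma (Lemma \ref{L:key}), the resulting test, and its use in place of the expansion of blossoms are new.

We close with three questions.

1. Theorem \ref{T:two} assumes that each constraint fixes a parity. Without this assumption, the classification of $\MinHom_2$ involves $\Delta$-matroids that are not even. Our proofs do not cover them, and we do not know the complexity of feasibility for them in general.

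2. Theorem \ref{T:planar} concerns the Boolean domain. On larger domains, planarity does not help conservative languages \cite{fz}. Which of the other languages does it help?

3. Our algorithm makes many calls to the optimality test and uses long numbers. Is there a direct primal-dual algorithm whose running time is comparable to that of weighted matching?

\end{document}
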